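# LOCALLY CONSTRAINED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained smoothing spline of Rodriguez Póo (1999) converges at the nonparametric rate under one choice of penalties and, if the parametric model is correct, at the parametric rate under another. We construct a single data-driven estimator that has both rates and also exploits a model that is right on most of the domain. Suppose that the regression curve departs from the model by a function with bounded Sobolev roughness and small $L_q$ size, $0\le q<2$. The case $q=0$ means that the model fails only on a small unknown set. We find the minimax rate for every size of the departure. Between the nearly parametric and the nonparametric regimes we also find the exact constant, which comes from a sharp Gagliardo–Nirenberg inequality. The estimator attains these rates and this constant, and it can beat every predetermined constrained spline by a power of the sample size. The results concern the loss in probability, for a regular design, a regular parametric family and a given order of smoothness. The upper bounds need four moments, and the lower bounds are for Gaussian errors.

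## 1. INTRODUCTION

This paper studies how much nonparametric regression can gain from a parametric model that is wrong only in places. A relationship may, for instance, follow its theoretical form except in a few ranges of the regressor whose positions are unknown.

Rodriguez Póo (1999) shrinks a smoothing spline of order $\nu$ toward a fitted parametric curve by penalizing the squared distance between them. His Theorem 3.2 gives a loss of order $n^{-2\nu/(2\nu+1)}$ for one predetermined sequence of penalties. It gives order $n^{-1}$ for a different sequence when the model is correct. His analysis of cross validation covers only the first rate, and he leaves open the simultaneous estimation of the two components.

Other ways of combining the two fits include data-driven mixtures (Olkin and Spiegelman, 1987; Burman and Chaudhuri, 1992; Fan and Ullah, 1999) and smooth corrections of a parametric start (Lee, Mammen, Nielsen, and Park, 2020; Zhu and Xiong, 2026). Two minimax results are closer to ours. Zhou (2026) finds the rate over a Hölder ball intersected with an $L_2$ neighborhood of a fixed predictor. Cai and Pu (2024) treat transfer learning between Hölder functions whose difference is close in $L_1$ to a polynomial. They use local thresholding and obtain rates up to logarithmic factors.

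We consider Sobolev departures from a nonlinear parametric family, measured in any $L_q$ with $0\le q<2$. Our criterion replaces the squared distance by the number of short intervals on which the fit leaves the model, and it is minimized jointly in the curve and the parameter. The resulting estimator keeps both rates of Rodriguez Póo's theorem without knowing which one applies. It also attains a continuum of intermediate rates, with the exact logarithm and the exact constant. We know of no earlier determination of these rates or constants.

Several ideas are borrowed. The threshold $2\log(1/\text{sparsity})$ comes from sparse normal means (Donoho and Johnstone, 1994), and thresholding in blocks from Hall, Kerkyacharian, and Picard (1998). Donoho (1994) expresses an exact constant, for sup-norm loss, through a scale-invariant extremal problem. Our bound for linear rules follows Donoho, Liu, and MacGibbon (1990). Selection on a validation sample is standard (Wegkamp, 2003), as is the shifting of a partition (Hochbaum and Maass, 1985).

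Section 2 defines the estimator. Section 3 gives upper and lower bounds. Section 4 chooses the penalties from the data and states the main result, Theorem 4.1. Section 5 works out the case $q=0$, and Section 6 concludes. The proofs are in the Appendixes.

## 2. STATISTICAL MODEL AND ESTIMATION PROCEDURE

The observations are
$$y_i=m(x_i)+\epsilon_i,\qquad 0\le x_1<\dots<x_n\le1,$$
with a nonrandom design. The parametric curves are $g_\theta=g(\cdot\,;\theta)$, $\theta\in\Theta\subset R^p$.

Fix an integer $\nu\ge1$. Let $W^\nu(I)$ be the $L_2$ Sobolev space of order $\nu$ on an interval $I$, and put $J_I(v)=\int_I(v^{(\nu)})^2dx$. We drop $I$ when it is $[0,1]$. The loss is measured by $\|v\|_n^2=n^{-1}\sum_iv(x_i)^2$. The following assumptions hold throughout.

**A.1.** The errors are i.i.d. with a fixed law, mean zero, variance $\sigma^2>0$, and finite fourth moment.

**A.2.** The design distribution function $F_n$ satisfies $\sup|F_n-F|=O(1/n)$, where $F$ has a continuous density $w$ on $[0,1]$ with $w_0=\min w>0$.

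**A.3.** The set $\Theta$ is compact and convex with nonempty interior. The function $g$ and its first and second derivatives in $\theta$ are continuous on $[0,1]\times\Theta$. Also $g_\theta\in W^\nu$ and $\sup_\theta J(g_\theta)<\infty$.

**A.4.** The map $\theta\mapsto g_\theta$ is one-to-one, and $\int\nabla_\theta g\,\nabla_\theta g^T\,dF$ is nonsingular for every $\theta$.

Rodriguez Póo assumes ten moments. His stated design condition is weaker than A.2, although his proof uses eigenvalue estimates for designs with a density. We add convexity of $\Theta$, and we impose his rank condition at every $\theta$ because our results are uniform.

For $0\le q<2$ let $D_I(f)=\int_I|f|^q\,dF$, where $|f|^0$ is the indicator of $\{f\ne0\}$. For $Q>0$ and $\delta\ge0$ define
$$\mathcal M=\mathcal M(q,\delta,Q)=\{g_\theta+f:\ \theta\in\Theta,\ f\in W^\nu,\ J(f)\le Q,\ D(f)\le\delta\}.\tag{1}$$
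The numbers $q$ and $Q$ are fixed, while $\delta$ and $m$ may vary with $n$. A statement that holds for every sequence $m\in\mathcal M$ is therefore uniform over $\mathcal M$.

Take $n$ large and set $b=\lceil\log\log n\rceil$. Every $b$th observation goes to a validation sample $V$, and the rest form the training sample $T$. The subscripts $n,T,V,F$ on norms and inner products refer to the three empirical distributions and to $F$. A further subscript $I$ restricts the integral to $I$.

Divide $[0,1]$ into *atoms* of length $L=2^{-j}$. Given integers $k\ge1$ and $0\le s<k$, cut $[0,1]$ at the points $(s+ik)L$, $i\ge0$. We call the pieces *cells* and $s$ the *offset*. Each cell has $k$ atoms, except that the two end cells may have fewer. Put
$$h=L/k,\qquad \lambda_1=h^{2\nu},\qquad \tau=(L,k,s,\lambda_2),\quad\lambda_2>0 .$$

The *locally constrained smoothing spline* $\hat m_\tau$ is obtained by minimizing
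$$\|y-v\|_T^2+\lambda_1\sum_IJ_I(v)+\lambda_2\,\#\{I:\ v\not\equiv g_\theta\text{ on }I\}\tag{2}$$
jointly over $\theta\in\Theta$ and over functions $v$ that belong to $W^\nu(I)$ on each cell $I$. To describe the solution, write
$$[u,v]_I=\langle u,v\rangle_{T,I}+\lambda_1\int_Iu^{(\nu)}v^{(\nu)}dx,\qquad |v|_I^2=[v,v]_I .$$
On each cell let $\hat S$ be the ordinary smoothing spline, which minimizes $\|y-v\|_{T,I}^2+\lambda_1J_I(v)$.

**THEOREM 2.1.** *Suppose that each cell contains at least $\nu$ training points. Let $\hat\theta$ minimize*
$$\Phi(\theta)=\sum_I\min\{|\hat S-g_\theta|_I^2,\ \lambda_2\}.\tag{3}$$
*Then (2) is minimized by $\hat\theta$ and the function $\hat m_\tau$ that equals $\hat S$ on the cells with $|\hat S-g_{\hat\theta}|_I^2>\lambda_2$ and equals $g_{\hat\theta}$ on the others.*

We call cells of the first kind *active*. All minimizers are chosen measurably.

The truncation in (3) protects $\hat\theta$ from the region where the model fails. A preliminary least squares fit has no such protection. If $g_\theta\equiv\theta$ and $f$ is a positive bump of width $\delta$ and roughness $Q$, the sample mean is displaced by an amount of order $\delta^{\nu+1/2}$. When $\delta$ decreases slowly, this is far larger than the errors obtained below.

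## 3. ASYMPTOTIC PROPERTIES

We write $u_n\sim v_n$ if $u_n/v_n\to1$, and $u_n\asymp v_n$ if the ratio stays between positive constants. Define
$$\alpha=\frac{4\nu}{4\nu+2-q},\qquad \rho=\frac{2\nu(2-q)}{4\nu+2-q},\qquad a=\frac{\alpha}{1-\rho}=\frac{4\nu}{2+q(2\nu-1)},$$
and
$$K=\sup_u\frac{(\int u^2)^{1-\rho}}{(\int|u|^q)^{\alpha}\,\{\int(u^{(\nu)})^2\}^{1-\alpha}}.\tag{4}$$
The supremum is over nonzero $u\in W^\nu(R)$ with compact support, and the integrals are Lebesgue integrals. Thus $K$ is the best constant in an inequality of Gagliardo–Nirenberg type. It is finite by Lemma 4.

Two sizes of misspecification separate the regimes:
$$\delta_-=(\log n/n)^{1/a},\qquad \delta_+=n^{-\nu q/(2\nu+1)}.$$
In the intermediate range
$$\delta/\delta_-\to\infty,\qquad \delta/\delta_+\to0,\tag{5}$$
the minimax loss will turn out to be
$$R_n=K\,\delta^{\alpha}\,(Qw_0^{1-2\nu})^{1-\alpha}\Big(\frac{2\sigma^2\ell}{n}\Big)^{\rho},\qquad \ell=\frac{4\nu+2}{4\nu+2-q}\,\log\frac{\delta_+}{\delta}.\tag{6}$$
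Outside this range we use
$$r_n=n^{-1}+\delta^a\ \text{ if }\delta=O(\delta_-),\qquad r_n=n^{-2\nu/(2\nu+1)}\ \text{ if }\delta_+=O(\delta).\tag{7}$$
Every sequence $\delta$ has a subsequence covered by (5) or (7).

**THEOREM 3.1** (Asymptotic bound). *Assume A.1–A.4 and (5), and fix $0<\gamma<1/4$. Let $L$ be the power of two in $[R_n^{1/(2\nu)},2R_n^{1/(2\nu)})$, and let*
$$k=\min(b,\lfloor\ell^{1/4}\rfloor),\qquad \lambda_2\sim(1-3\gamma)^{-2}\,2\sigma^2\ell/n .$$
*For every sequence $m\in\mathcal M$ there are nonrandom offsets $s$ such that*
$$\|\hat m_\tau-m\|_n^2\le\{(1-3\gamma)^{-2\rho}+o_p(1)\}R_n .$$

In the next theorem the infimum is over all estimators, including those that know $q,\delta,Q$, and $\sigma$.

**THEOREM 3.2** (Lower bounds). *Assume A.1–A.4 with Gaussian errors.*

(i) *Under (5), for every $\eta>0$,*
$$\inf_{\tilde m}\sup_{m\in\mathcal M}P\{\|\tilde m-m\|_n^2\ge(1-\eta)R_n\}\to1 .$$

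(ii) *In either case of (7), there is $c>0$ such that*
$$\liminf_n\,\inf_{\tilde m}\sup_{m\in\mathcal M}P\{\|\tilde m-m\|_n^2\ge c\,r_n\}>0 .$$

Let $\hat\theta_n$ be the least squares estimator from the full sample. By equation (17) of Rodriguez Póo (1999), the constrained smoothing spline has the form $Ay+Bg_{\hat\theta_n}$ at the design points, with $\|B\|_{\rm op}\le1$.

**THEOREM 3.3** (Linear shrinkage). *Assume A.1–A.4, Gaussian errors, and (5). Let $\tilde m=Ay+Bg_{\hat\theta_n}$, where the matrices are nonrandom and $\|B\|_{\rm op}=O(1)$. They may depend on $n,q,\delta,Q,\sigma$, but not on $m$. Then, for some $c>0$,*
$$\liminf_n\sup_{m\in\mathcal M}P\big\{\|\tilde m-m\|_n^2\ge c\min(\delta^a,n^{-2\nu/(2\nu+1)})\big\}>0 .$$
*Moreover, $R_n=o\{\min(\delta^a,n^{-2\nu/(2\nu+1)})\}$.*

Hence no predetermined penalties make the constrained smoothing spline rate optimal anywhere in the range (5).

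## 4. THE CHOICE OF THE PENALTY PARAMETERS

The tuning in Theorem 3.1 involves unknown quantities, so we select it on the validation sample. Let $\mathcal T$ consist of all $\tau$ with
$$L=2^{-j}\in[n^{-1/2},1/\log n],\qquad 0\le s<k\le b,\qquad n\lambda_2=(1+1/b)^i\in[1,\log^2n],$$
where $i$ and $j$ are integers. This grid has $O(b^4\log n)$ elements.

Add a candidate $\hat m_0$, the parametric least squares fit to the training sample. Choose $\hat\tau\in\mathcal T\cup\{0\}$ to minimize
$$\|y-\hat m_\tau\|_V^2+\frac{\log n}{n}\,1\{\tau\ne0\}.\tag{8}$$
The final estimator is $\hat m=\hat m_{\hat\tau}$ if $\hat\tau\ne0$, and $\hat m=g_{\hat\theta_n}$ otherwise. It uses only the data, the parametric family, and $\nu$.

**THEOREM 4.1** (Rates of convergence and exact adaptation). *Assume A.1–A.4.*

(i) *Let $\operatorname{dist}(m)=\min_\theta\|m-g_\theta\|_n$. For every sequence $m\in W^\nu$ with $J(m)$ bounded,*
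$$\|\hat m-m\|_n^2=O_p\big(n^{-1}+\min\{\operatorname{dist}(m)^2,\ n^{-2\nu/(2\nu+1)}\}\big).$$
*If also $\operatorname{dist}(m)^2=o(\log n/n)$, then $P(\hat m=g_{\hat\theta_n})\to1$.*

(ii) *For every $q\in[0,2)$, $Q>0$, $\eta>0$, and every sequence $\delta$ satisfying (5),*
$$\sup_{m\in\mathcal M}P\{\|\hat m-m\|_n^2>(1+\eta)R_n\}\to0 .$$

(iii) *In either case of (7), $\|\hat m-m\|_n^2=O_p(r_n)$ uniformly over $\mathcal M$.*

Part (i) gives both rates of Rodriguez Póo's Theorem 3.2 for one estimator. Adaptation of this kind is familiar from the mixtures cited in Section 1. The main contribution is part (ii). With Theorem 3.2, it shows that under Gaussian errors $R_n$ is the exact minimax loss, and that ignorance of $q,\delta,Q,\sigma$, and $w$ costs nothing to first order.

## 5. APPLICATION TO A MODEL THAT FAILS ON A SMALL SET

When $q=0$, the model holds exactly outside an unknown set of design measure at most $\delta$. This set may have any number of components.

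Let $\Lambda_\nu$ be the minimum of $J(u)/\int_0^1u^2$ over nonzero $u\in W^\nu$ whose derivatives of orders $0,\dots,\nu-1$ vanish at both endpoints. Then $\Lambda_1=\pi^2$, and $\Lambda_2\approx500.56$ is the first eigenvalue of the clamped beam.

**THEOREM 5.1.** *For $q=0$ we have $K=\Lambda_\nu^{-1/(2\nu+1)}$. Thus, if $\delta\to0$ and $n\delta^{2\nu}/\log n\to\infty$, Theorems 3.2(i) and 4.1(ii) hold, under their respective assumptions, with*
$$R_n=\Big(\frac{Q}{\Lambda_\nu w_0^{2\nu-1}}\Big)^{1/(2\nu+1)}\Big(\frac{2\sigma^2\delta\log(1/\delta)}{n}\Big)^{2\nu/(2\nu+1)}.$$

For example, take cubic splines ($\nu=2$), Gaussian errors, and $\delta=n^{-1/5}$. By Theorem 3.3, the worst-case loss of every predetermined constrained smoothing spline is at least of order $n^{-4/5}$, the rate available with no model at all. The loss of $\hat m$ is $O_p\{n^{-24/25}(\log n)^{4/5}\}$.

## 6. CONCLUSION

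Imposing the parametric constraint cell by cell preserves both rates of the constrained smoothing spline, and it gives the exact minimax loss when the misspecification is localized.

The upper bounds concern the loss in probability, as in the original theorem, and we do not claim convergence of its expectation. The fitted curve may jump at cell boundaries. Exact constants outside the range (5), adaptation to $\nu$, and finite-sample performance are not treated here.

## APPENDIX A: PROOF OF THEOREM 2.1

With at least $\nu$ training points in $I$, the form $[\cdot,\cdot]_I$ makes $W^\nu(I)$ a Hilbert space. The local spline is characterized by
$$[\hat S,v]_I=\langle y,v\rangle_{T,I}\qquad\text{for all }v\in W^\nu(I).\tag{9}$$
Hence $\|y-v\|_{T,I}^2+\lambda_1J_I(v)$ equals $|v-\hat S|_I^2$ plus a term free of $v$. For given $\theta$, the best choice on $I$ is either $g_\theta$, at cost $|\hat S-g_\theta|_I^2$, or $\hat S$, at cost $\lambda_2$. The smaller costs add up to $\Phi(\theta)$.

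By A.3 and weak compactness, $\theta\mapsto g_\theta$ is weakly continuous into $W^\nu$. So $\Phi$ is lower semicontinuous and attains its minimum on $\Theta$. ■

## APPENDIX B: PROOF OF THEOREM 3.1

The constants $c,C>0$ do not depend on $n$. For a set $\mathcal C$ of cells, $[u,v]_{\mathcal C}$ and $|v|^2_{\mathcal C}$ denote sums over $\mathcal C$. Without a subscript, the sum is over all cells. We always have $L\ge n^{-1/2}$ and $k\le b$.

We use three standard results.

* *Interpolation* (Adams and Fournier, 2003, Chapter 5). For $0<l\le|I|$ and $0\le j\le\nu$,
$$l^{2j}\int_I(v^{(j)})^2\le C\Big\{\int_Iv^2+l^{2\nu}J_I(v)\Big\}.\tag{10}$$
* *Strong approximation* (Komlós, Major, and Tusnády, 1976). Under A.1, the errors can be constructed together with i.i.d. $N(0,\sigma^2)$ variables $\zeta_i$ so that $\max_{j\le n}|\sum_{i\le j}(\epsilon_i-\zeta_i)|=o(n^{1/4})$ almost surely.
* *Gaussian concentration.* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x>0$ with probability at most $e^{-x^2/2}$.

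**LEMMA 1.** *For $G\in\{n,T,V\}$, every interval $I\subset[0,1]$, and $0<l\le|I|$,*
$$\big|\|v\|_{G,I}-\|v\|_{F,I}\big|\le\frac{Cb}{nl}\{\|v\|_{F,I}^2+l^{2\nu}J_I(v)\}^{1/2}.$$
*In particular, $|v|_I^2=(1+o(1))\{\|v\|_{F,I}^2+\lambda_1J_I(v)\}$, uniformly in $v$ and in $|I|\ge h$.*

**Proof.** Each of the three empirical distribution functions is within $Cb/n$ of $F$. Integration by parts gives
$$\big|\|v\|_{G,I}^2-\|v\|_{F,I}^2\big|\le\frac{Cb}n\Big(\sup_Iv^2+\int_I|vv'|\Big).$$
Also $\sup_Iv^2\le|I|^{-1}\int_Iv^2+2\int_I|vv'|$. By (10), the term in parentheses is at most $Cl^{-1}\|v\|_{F,I}\{\|v\|_{F,I}^2+l^{2\nu}J_I(v)\}^{1/2}$. Divide by $\|v\|_{G,I}+\|v\|_{F,I}$. The last claim follows because $b/(nh)\le b^2n^{-1/2}$. ■

**LEMMA 2.** *Let $G\in\{n,T\}$, and let $\theta$ be a nonrandom sequence in $\Theta$. For large $n$, uniformly in $\vartheta\in\Theta$ and with $d=\|\vartheta-\theta\|$,*
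$$cd\le\|g_\vartheta-g_\theta\|_G\le\sup|g_\vartheta-g_\theta|\le Cd,$$
$$|\langle\epsilon,g_\vartheta-g_\theta\rangle_G|\le O_p(n^{-1/2})\,d+o_p(1)\,d^2 .$$

**Proof.** Consider the functions $\int_0^1e^T\nabla_\theta g(\cdot\,;\theta+u(\vartheta-\theta))\,du$, where $\theta,\vartheta\in\Theta$, $\|e\|=1$, and $\vartheta-\theta=de$. They form a compact subset of $C[0,1]$, which excludes zero by A.4. On such a set $\|\cdot\|_G\to\|\cdot\|_F$ uniformly. This proves the first line.

For the second, expand to second order at $\theta$. The vector $\langle\epsilon,\nabla_\theta g_\theta\rangle_G$ is $O_p(n^{-1/2})$. The second derivatives range over a compact subset of $C[0,1]$. A finite net and the bound $n^{-1}\sum|\epsilon_i|=O_p(1)$ show that their inner products with $\epsilon$ are uniformly $o_p(1)$. ■

Put $X_I=X_I(\epsilon)=\sup\{\langle\epsilon,v\rangle_{T,I}:|v|_I\le1\}$ and $\xi=\hat S-m$. By (9),
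$$[\xi,v]_I=\langle\epsilon,v\rangle_{T,I}-\lambda_1\int_Im^{(\nu)}v^{(\nu)},\qquad |\xi|_I\le X_I+B_I,\quad B_I^2=\lambda_1J_I(m).\tag{11}$$

**LEMMA 3.** *We have $EX_I^2\le Ck^2/n$ and $E\sum_IX_I^2\le C/(nh)$. On a suitable probability space there are variables $Z_I\ge0$ with $P(Z_I>x)\le e^{-x^2/2}$ such that, with probability tending to one,*
$$X_I\le\sigma n_T^{-1/2}(Ck^{3/2}+Z_I)\quad\text{for all cells }I.$$
*Here $n_T\sim n$ is the size of the training sample.*

**Proof.** Split $I$ into at most $k^2$ intervals $U$ of length $h$. Let $P_U$ be the largest absolute partial sum of the training errors in $U$. Summation by parts, (10), and Lemma 1 give
$$|\langle\epsilon,v\rangle_{T,U}|\le\frac{P_U}{n_T}\Big(\sup_U|v|+\int_U|v'|\Big)\le\frac{CP_U}{n\sqrt h}|v|_U .$$
Thus $X_I^2\le Cn^{-2}h^{-1}\sum_{U\subset I}P_U^2$. Doob's inequality gives $EP_U^2\le Cnh$, and both moment bounds follow.

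Apply the strong approximation to the training errors. With probability tending to one, every $P_U$ computed from $\epsilon-\zeta$ is at most $n^{1/4}$. Since $h^{-1}\le k\sqrt n$, this gives $X_I(\epsilon-\zeta)^2\le Ck^3/n$ for all $I$.

Finally, $X_I(\zeta)$ has mean at most $Ck/\sqrt n$ and is $\sigma n_T^{-1/2}$-Lipschitz in $\zeta/\sigma$. Gaussian concentration and $X_I(\epsilon)\le X_I(\zeta)+X_I(\epsilon-\zeta)$ finish the proof. ■

**LEMMA 4.** *For every interval $I$, $0<l\le|I|$, $z>0$, and $f\in W^\nu(I)$,*
$$\min(\|f\|_{F,I}^2,z)\le C\{l^{2\nu}J_I(f)+(z/l)^{1-q/2}D_I(f)\}.\tag{12}$$
*The same holds for Lebesgue measure on any bounded interval of the line, and $K<\infty$.*

**Proof.** It suffices to treat Lebesgue measure. The left side is subadditive in $I$ and the right side is additive, so we may assume $l\le|I|\le2l$. After changing $C$ and rescaling the argument and the amplitude, we may assume $I=[0,1]$, $l=1$, and $\int f^2=1$.

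If $J(f)\ge1/64$, the claim is immediate. Otherwise $f$ is uniformly within $1/8$ of its Taylor polynomial $P$ of degree $\nu-1$, and $\sup|P|\ge1/2$. Markov's inequality $\sup|P'|\le2\nu^2\sup|P|$ shows that $|P|\ge1/4$ on an interval of length $1/(4\nu^2)$. There $|f|\ge1/8$, so $\int|f|^q\ge c$. As $\min(1,z)\le z^{1-q/2}$, (12) follows.

For $u$ as in (4), apply (12) on a long interval with $z=\int u^2$ and $l^{2\nu}=z/\{2C\int(u^{(\nu)})^2\}$. This gives $z^{q/2}l^{1-q/2}\le2C\int|u|^q$. Raising this to the power $\alpha$ bounds the ratio in (4). ■

We now prove the theorem. Write $m=g_\theta+f$ as in (1), and note that $J(m)\le C$.

**Step 1: orders of magnitude.** Under (5), $\ell\to\infty$ and $\ell=O(\log n)$. Put $\beta=\rho(2\nu+1)/(2\nu)\in(0,1]$. Substituting (6) and $L^{2\nu}\asymp R_n$ gives
$$nR_nL\asymp\ell^\beta e^{-\ell},\qquad \delta\Big(\frac{\ell}{nL}\Big)^{1-q/2}\asymp R_n,\qquad \frac{nR_n}{\log n}\asymp\Big(\frac\delta{\delta_-}\Big)^\alpha\Big(\frac\ell{\log n}\Big)^\rho\to\infty.\tag{13}$$
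For the last limit, note that $\delta_+/\delta_-\ge n^c$. So for each $n$ either $\delta/\delta_-\ge n^{c/2}$ or $\ell\ge(c/2)\log n$.

It follows that $n^{-1/2}\le L\le1/\log n$ for large $n$. Also $k\to\infty$, $k^3=o(\ell)$, and $\lambda_1+\lambda_2=o(R_n)$.

**Step 2: choice of the offset.** We show that some offset satisfies
$$\Sigma^2:=\sum_I\min(|f|_I^2,\lambda_2)\le\{(1-3\gamma)^{-2\rho}+o(1)\}R_n,\tag{14}$$
and that every offset satisfies
$$\sum_I\min(|f|_I^2,\lambda_2/k)=o(R_n).\tag{15}$$
By Lemma 1 and $\lambda_1=o(R_n)$, we may replace $|f|_I$ by $\|f\|_{F,I}$ in both. Then (15) follows from (13) and from (12) with $z=\lambda_2/k$ and $l=L/\sqrt k$.

For (14), give each atom $U$ the weight
$$\omega(U)=L^{2\nu}J_U(f)+\min(\|f\|_{F,U}^2,\lambda_2).$$
By (12) and (13), the total weight is $O(R_n)$. For a cell $I$ other than the two end cells, let $\omega_I$ be the sum of the weights of its first and last atoms. An atom is first in such a cell for at most one offset, and last for at most one. Hence some offset has $\sum_I\omega_I=O(R_n/k)$. Fix it.

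The two end cells contribute at most $2\lambda_2=o(R_n)$. Any other cell whose first or last atom has $\|f\|_{F,U}^2\ge\lambda_2$ contributes at most $\omega_I$.

On each remaining cell put $u_I=\chi_If$. Here $0\le\chi_I\le1$ is smooth, is supported inside $I$, equals one off the first and last atoms, and satisfies $|\chi_I^{(j)}|\le CL^{-j}$. Leibniz's rule and (10) give
$$\|f\|_{F,I}^2\le\|u_I\|_F^2+\omega_I,\qquad D(u_I)\le D_I(f),\qquad J(u_I)\le J_I(f)+CL^{-2\nu}\omega_I .$$

The cells shrink, so $w$ is constant on each of them up to a uniform factor $1+o(1)$. Also $1-\rho-\alpha=(1-2\nu)(1-\alpha)<0$. Therefore (4) yields
$$\min(\|u_I\|_F^2,\lambda_2)\le\lambda_2^\rho\|u_I\|_F^{2(1-\rho)}\le(1+o(1))K\lambda_2^\rho D_I(f)^\alpha\{w_0^{1-2\nu}J(u_I)\}^{1-\alpha}.$$
Sum by Hölder's inequality, using $\sum D_I(f)\le\delta$ and $\sum J(u_I)\le Q+O(1/k)$. This proves (14).

**Step 3: the error of thresholding.** Put
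$$t=\sqrt{\lambda_2},\qquad \Delta=g_{\hat\theta}-g_\theta,\qquad d=\|\hat\theta-\theta\|,\qquad \phi_I=|g_{\hat\theta}-m|_I\le|f|_I+|\Delta|_I .$$
For any set $\mathcal C$ of cells with total length $\mu$, A.2, A.3, and Lemma 2 give
$$|\Delta|_{\mathcal C}\le C(\sqrt\mu\,d+\sqrt{\lambda_1}).\tag{16}$$

On an active cell, $|\hat m_\tau-m|_I=|\xi|_I$ and $\phi_I+|\xi|_I>t$. On an inactive cell, $|\hat m_\tau-m|_I=\phi_I\le t+|\xi|_I$. In both cases, and for any $\tau$,
$$|\hat m_\tau-m|_I\le\min(\phi_I,t)+|\xi|_I\,1\{\phi_I+|\xi|_I>t\}.\tag{17}$$
Consequently
$$|\hat m_\tau-m|\le\Sigma+|\Delta|+W,\qquad W^2=\sum_I|\xi|_I^2\,1\{\phi_I+|\xi|_I>t\}.\tag{18}$$

Suppose that $\phi_I+|\xi|_I>t$, while $X_I\le(1-2\gamma)t$ and $|f|_I\le\gamma t$. Then (11) gives $|\Delta|_I+B_I>\gamma t$, so $X_I\le(|\Delta|_I+B_I)/\gamma$. Thus
$$W^2\le2\sum_IX_I^2\,1\{X_I>(1-2\gamma)t\}+2\sum_IX_I^2\,1\{|f|_I>\gamma t\}+C(d^2+\lambda_1).$$

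In the first sum, replace $X_I$ by its bound from Lemma 3. There are at most $1/L$ cells, $k^3=o(\ell)$, and $(1-2\gamma)/(1-3\gamma)>1$. So the resulting sum has expectation at most $C(nL)^{-1}e^{-(1+c)\ell}$, which is $o(R_n)$ by (13).

The second sum runs over a nonrandom set of $O(R_n/\lambda_2)$ cells, by (14). Its expectation is $O(R_nk^2/\ell)=o(R_n)$. Hence
$$W\le o_p(\sqrt{R_n})+Cd.\tag{19}$$

**Step 4: the error in the parameter.** Let $\mathcal A$ and $\mathcal N$ be the sets of active and inactive cells. We have
$$\lambda_2\#\mathcal A\le\Phi(\hat\theta)\le\Phi(\theta)\le2\Sigma^2+2|\xi|^2 .$$
By (11), Lemma 3, and (13), the active cells therefore have total length
$$O_p\{(kL/\lambda_2)(R_n+k/(nL))\}=O_p(k^2/\ell)=o_p(1).$$
Lemma 2 then gives $|\Delta|_{\mathcal N}^2\ge(c-o_p(1))d^2$.

Since $\hat S-g_\theta=\xi+f$,
$$|\xi+f-\Delta|_{\mathcal N}^2+\lambda_2\#\mathcal A=\Phi(\hat\theta)\le\Phi(\theta)\le|\xi+f|_{\mathcal N}^2+\lambda_2\#\mathcal A .$$
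Expanding the square gives
$$|\Delta|_{\mathcal N}^2\le2[\xi,\Delta]-2[\xi,\Delta]_{\mathcal A}+2[f,\Delta]_{\mathcal N}.\tag{20}$$
Put $\kappa=\sqrt{R_n}+d$. We bound each term on the right in absolute value by $o_p(1)\kappa^2$.

* By (11) and Lemma 2, $|[\xi,\Delta]|\le O_p(n^{-1/2})d+o_p(1)d^2+C\lambda_1$.
* We have $|\xi|_{\mathcal A}\le W\le O_p(1)\kappa$, and $|\Delta|_{\mathcal A}\le o_p(1)\kappa$ by (16).
* In the third term, the cells with $|f|_I^2\le\lambda_2/k$ contribute at most $o(\sqrt{R_n})|\Delta|$, by (15). There are at most $k\Sigma^2/\lambda_2$ other cells. Their total length is $O(k^2nR_nL/\ell)=o(1)$, so the norm of $\Delta$ on them is at most $o(1)\kappa$. Also $|f|_{\mathcal N}\le|\hat m_\tau-m|+|\Delta|\le O_p(1)\kappa$, by (18) and (19).

Thus (20) gives $d^2\le o_p(1)(R_n+d^2)$, that is, $d^2=o_p(R_n)$. By (16), (18), and (19),
$$|\hat m_\tau-m|\le\Sigma+o_p(\sqrt{R_n}).$$
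Lemma 1 gives $\|\hat m_\tau-m\|_n\le(1+o(1))|\hat m_\tau-m|$, and (14) completes the proof. ■

## APPENDIX C: PROOF OF THEOREM 3.2

Fix $\theta\in\Theta$.

**LEMMA 5.** *Let $0<\gamma<1$, and let $f_{ij}$, $i\le N$, $j\le M$, be nonzero on pairwise disjoint sets. Suppose that $g_\theta+\sum_if_{ij_i}\in\mathcal M$ for every choice of $(j_1,\dots,j_N)$, and that*
$$0<z\le\|f_{ij}\|_n^2\le2(1-\gamma)\sigma^2(\log M)/n .$$
*Then, under Gaussian errors, every estimator satisfies*
$$\sup_{m\in\mathcal M}P\{\|\tilde m-m\|_n^2\ge(1-\gamma)^2Nz\}\ge1-\frac{M^{-\gamma/2}}{\gamma^2}-\frac8{\gamma^3\log M}.$$

**Proof.** Draw the $j_i$ independently and uniformly. Let $v_i$ be $\tilde m-g_\theta$ restricted to $\bigcup_j\{f_{ij}\ne0\}$, and define the list
$$\mathcal L_i=\{j:\|v_i-f_{ij}\|_n^2<(1-\gamma)\|f_{ij}\|_n^2\}.$$
If $j\in\mathcal L_i$, the squared cosine between $v_i$ and $f_{ij}$ exceeds $\gamma$. Bessel's inequality gives $\#\mathcal L_i\le1/\gamma$.

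Condition on the indices other than $j_i$. Let $P_j$ be the law of the data when $j_i=j$, and let $P_0$ be the law with the $i$th term removed. Under $P_j$, $\log(dP_j/dP_0)$ is $N(e/2,e)$ with $e\le2(1-\gamma)\log M$. By Chebyshev's inequality, it exceeds $(1-\gamma/2)\log M$ with probability at most $8/(\gamma^2\log M)$. Hence
$$\frac1M\sum_jP_j(j\in\mathcal L_i)\le M^{-\gamma/2}E_0\#\mathcal L_i+\frac8{\gamma^2\log M}.$$

By Markov's inequality, with at least the probability stated in the lemma, $j_i\in\mathcal L_i$ for at most $\gamma N$ indices $i$. Each other index contributes at least $(1-\gamma)z$ to the loss. ■

**Part (i).** Fix a small $\gamma$ and an interval $U\subset[0,1]$ on which $w\le w_1=(1+\gamma)w_0$. Choose $u$ supported in $[0,1]$ whose ratio $K_u$ in (4) is at least $(1-\gamma)K$. This is possible because the ratio is invariant under translation, dilation, and multiplication by a constant.

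Put $\mathcal E=2(1-2\gamma)\sigma^2\ell/n$. Define positive numbers $N,H,l$ by
$$NH^ql\int|u|^q=\frac\delta{w_1},\qquad NH^2l^{1-2\nu}J(u)=Q,\qquad H^2l\int u^2=\frac{\mathcal E}{w_1}.$$
In logarithms this is a linear system with determinant $4\nu+2-q\neq0$. Its solution satisfies
$$N\mathcal E=K_u\,\delta^\alpha(Qw_1^{1-2\nu})^{1-\alpha}\mathcal E^\rho,\qquad l^{2\nu}\asymp R_n .\tag{21}$$
By (13), $N\to\infty$, and $M=\lfloor|U|/(Nl)\rfloor$ satisfies $\log M\sim\ell$.

Place $\lfloor N\rfloor M$ disjoint translates of $Hu(\cdot/l)$ in $U$, and call them $f_{ij}$. Any sum of $\lfloor N\rfloor$ of them obeys the constraints in (1). Each has $\|f_{ij}\|_F^2\in[\mathcal E/(1+\gamma),\mathcal E]$, and Lemma 1 gives $\|f_{ij}\|_n\sim\|f_{ij}\|_F$ uniformly.

For large $n$, Lemma 5 therefore applies with $z=\mathcal E/(1+2\gamma)$, and its probability bound tends to one. By (21), $(1-\gamma)^2\lfloor N\rfloor z\ge(1-\eta)R_n$ for large $n$ if $\gamma$ is small enough.

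**Part (ii).** Fix a nonzero smooth $u$ supported in $[0,1]$.

Suppose that $\delta=O(\delta_-)$. Take two parameter values at distance $n^{-1/2}$. By Lemma 2, their laws have bounded Kullback–Leibler divergence and their curves are at squared distance at least $c/n$. The two-point testing bound gives the term $1/n$.

When $\delta^a\ge1/n$, also consider the $M=\lfloor1/l\rfloor$ disjoint translates of
$$c_0\,l^{\nu-1/2}u(\cdot/l),\qquad l=c_0\,\delta^{a/(2\nu)}.\tag{22}$$
For small $c_0$ each satisfies $J\le Q$ and $D\le\delta$. Its squared empirical norm is of order $c_0^{2+2\nu}\delta^a$, where $\delta^a=O(\log n/n)$, and $\log M\asymp\log n$. For small $c_0$, Lemma 5 with $N=1$ and $\gamma=1/2$ gives the term $\delta^a$.

Suppose instead that $\delta_+=O(\delta)$. Take $\gamma=1/2$ and a constant $M$ so large that the bound in Lemma 5 is positive. Put $l=n^{-1/(2\nu+1)}$ and $N=\lfloor c_0/l\rfloor$, and use translates of $c_0l^\nu u(\cdot/l)$. A sum of $N$ of them has $J\le Cc_0^3$ and $D\le Cc_0\delta_+$. Each has squared empirical norm of order $c_0^2/n$. For small $c_0\le 1/M$, Lemma 5 gives a loss of order $N/n\asymp n^{-2\nu/(2\nu+1)}$. ■

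## APPENDIX D: PROOF OF THEOREM 3.3

Fix $\theta$. Let $f_1,\dots,f_M$ be the translates in (22), now with
$$l=c_0\min(\delta^{a/(2\nu)},n^{-1/(2\nu+1)}).$$
Then $g_\theta\pm f_j\in\mathcal M$, $\|f_j\|_n^2\asymp l^{2\nu}$, and $nl^{2\nu}\to\infty$.

Consider first the affine rule $m^*=Ay+Bg_\theta$, and put $A_j=\langle Af_j,f_j\rangle_n/\|f_j\|_n^2$. If some $A_j\le1/2$, the bias of $m^*$ at one of $g_\theta\pm f_j$ has norm at least $\|f_j\|_n/2$. Otherwise its total variance is at least $M\sigma^2/(4n)\ge cl^{2\nu}$. In both cases its risk at one of these curves is at least $cl^{2\nu}$.

A Gaussian vector $Y$ satisfies $E\|Y\|^4\le3(E\|Y\|^2)^2$. By the Paley–Zygmund inequality, the loss of $m^*$ at that curve is at least half its risk with probability at least $1/12$.

At the same curve, put $\Delta=g_{\hat\theta_n}-g_\theta$ and $d=\|\hat\theta_n-\theta\|$. Least squares gives $\|\Delta\|_n^2\le2\langle\epsilon\pm f_j,\Delta\rangle_n$, and $|\langle f_j,\Delta\rangle_n|\le C\sqrt l\,\|f_j\|_n\,d$. By Lemma 2,
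$$d=O_p(l^{\nu+1/2}+n^{-1/2})=o_p(l^\nu).$$
Thus $\|\tilde m-m^*\|_n=o_p(l^\nu)$, which proves the lower bound.

Finally, the first relation in (13) gives $R_n=o(n^{-2\nu/(2\nu+1)})$. The third gives $R_n/\delta^a\le C(\delta/\delta_-)^{\alpha-a}\to0$. ■

## APPENDIX E: PROOF OF THEOREM 4.1

Let $m$ be any sequence with $J(m)$ bounded. Put $e_\tau=\hat m_\tau-m$ and $\pi_n=(\log n)/n$.

**Step 1: comparison of the norms.** For every $\tau\in\mathcal T$, (11) and (17) give
$$|e_\tau|^2\le C\Big(\lambda_2/L+\lambda_1+\sum_IX_I^2\Big),\tag{23}$$
where the norm is the one attached to $\tau$. On the grid,
$$\lambda_2/L\le n^{-1/2}\log^2n,\qquad \lambda_1\le(\log n)^{-2},\qquad E\sum_IX_I^2\le Cbn^{-1/2}.$$
Since $\#\mathcal T=O(b^4\log n)$, it follows that $\max_{\mathcal T}|e_\tau|=O_p(1/\log n)$. Lemma 1 with $l=h$, summed over cells, then gives
$$\max_{\mathcal T}\big|\|e_\tau\|_V-\|e_\tau\|_n\big|\le Cb^2n^{-1/2}\max_{\mathcal T}|e_\tau|=o_p(n^{-1/2}).$$

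For $v=g_\vartheta-m$, Lemma 1 with $l=1$ shows that the four norms of $v$ agree up to a factor $1+o(1)$ and an additive $O(b/n)$, uniformly in $\vartheta$. Thus, uniformly over $\mathcal T\cup\{0\}$,
$$\|e_\tau\|_V=(1+o(1))\|e_\tau\|_n+o_p(n^{-1/2}).\tag{24}$$

**Step 2: the parametric fits.** Let $\theta$ minimize $\|m-g_\theta\|_n$, and put $f=m-g_\theta$ and $\Delta=g_{\hat\theta_n}-g_\theta$. From $\|\Delta\|_n^2\le2\langle f+\epsilon,\Delta\rangle_n$ and Lemma 2 we get $\|\hat\theta_n-\theta\|=O_p(\|f\|_n+n^{-1/2})$. Also
$$\|g_{\hat\theta_n}-m\|_n^2\le\|f\|_n^2+2\langle\epsilon,\Delta\rangle_n,$$
and Lemma 2 bounds the last term. The same argument applies on the training sample, and Step 1 converts the norms. Hence
$$\max\{\|g_{\hat\theta_n}-m\|_n,\ \|e_0\|_n\}\le(1+o_p(1))\operatorname{dist}(m)+O_p(n^{-1/2}).\tag{25}$$

**Step 3: selection.** Fix a nonrandom sequence $\tau\in\mathcal T\cup\{0\}$ and put
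$$Z=\max_{\tau'}\frac{|\langle\epsilon,e_{\tau'}-e_\tau\rangle_V|}{\|e_{\tau'}-e_\tau\|_V},\qquad 0/0=0 .$$
Given the training sample, each ratio has fourth moment at most $C(b/n)^2$. Therefore $Z^2=O_p(b^3\sqrt{\log n}/n)=o_p(\pi_n)$. The definition (8) implies
$$(\|e_{\hat\tau}\|_V-Z)^2+\pi_n1\{\hat\tau\ne0\}\le(\|e_\tau\|_V+Z)^2+\pi_n1\{\tau\ne0\}.\tag{26}$$

In particular, $\|e_{\hat\tau}\|_V\le\|e_\tau\|_V+2Z+\sqrt{\pi_n}$. Apply (24). When $\hat\tau=0$, also apply (25) and $\operatorname{dist}(m)\le\|e_0\|_n$. This yields
$$\|\hat m-m\|_n\le(1+o_p(1))\|e_\tau\|_n+O_p(\sqrt{\pi_n}).\tag{27}$$

Next take $\tau=0$ in (26). With probability tending to one, $Z\le\sqrt{\pi_n}/2$. On that event, $\hat\tau\ne0$ forces
$$\|e_0\|_V\ge\sqrt{\pi_n}/2,\qquad \|e_{\hat\tau}\|_V\le\|e_0\|_V+2Z\le3\|e_0\|_V .$$
With (24) and (25), this proves
$$\|\hat m-m\|_n^2=O_p\{n^{-1}+\operatorname{dist}(m)^2\}.\tag{28}$$
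It also proves that $P(\hat\tau=0)\to1$ when $\operatorname{dist}(m)^2=o(\pi_n)$.

**Part (i).** Choose $\tau\in\mathcal T$ with $k=1$, $L\asymp n^{-1/(2\nu+1)}$, and $\lambda_2=1/n$. By (23) and Lemmas 1 and 3, $\|e_\tau\|_n^2=O_p(n^{-2\nu/(2\nu+1)})$. Now combine (27) and (28).

**Part (ii).** Take any sequence $m\in\mathcal M$ and fix $\gamma$. Consecutive grid values of $\lambda_2$ have ratio tending to one, and $\ell\to\infty$ with $\ell=O(\log n)$. So for large $n$ the grid contains a $\tau$, offset included, to which Theorem 3.1 applies. By (13), $\pi_n=o(R_n)$. Thus (27) gives
$$\|\hat m-m\|_n^2\le\{(1-3\gamma)^{-2\rho}+o_p(1)\}R_n .$$
Both $\gamma$ and the sequence $m$ were arbitrary, which proves the claim.

**Part (iii).** The case $\delta_+=O(\delta)$ and the case $\delta=0$ follow from part (i). For $0<\delta=O(\delta_-)$, write $m=g_\theta+f$ as in (1). Apply (12) on $[0,1]$ with $l=l_0\delta^{a/(2\nu)}$ and $z=z_0\delta^a$. Its right side is at most
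$$C\{l_0^{2\nu}Q+(z_0/l_0)^{1-q/2}\}\delta^a .$$
This is less than $z$ if we first take $l_0$ large and then $z_0$ large. Hence $\|f\|_F^2\le z_0\delta^a$ for large $n$. Lemma 1 gives $\operatorname{dist}(m)^2=O(\delta^a+n^{-1})$, and (28) completes the proof. ■

## APPENDIX F: PROOF OF THEOREM 5.1

For $q=0$ we have $\alpha=\rho=2\nu/(2\nu+1)$. Let $u$ be as in (4), and let $\mu$ be the Lebesgue measure of $\{u\ne0\}$.

The accumulation points of the zeros of $u$ form a closed set. On it $u,\dots,u^{(\nu-1)}$ all vanish, by Rolle's theorem and continuity. Its complement is a union of open intervals of total length $\mu$, because the isolated zeros are countable. On each such interval $I$, the definition of $\Lambda_\nu$ gives $\int_Iu^2\le|I|^{2\nu}J_I(u)/\Lambda_\nu$. Summing,
$$\int u^2\le\Lambda_\nu^{-1}\mu^{2\nu}\int(u^{(\nu)})^2 .$$
The minimizer defining $\Lambda_\nu$, extended by zero, gives equality. Hence $K=\Lambda_\nu^{-1/(2\nu+1)}$.

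Finally, $\delta_+=1$, $\ell=\log(1/\delta)$, and $a=2\nu$. Substitution in (5) and (6) gives the statement. ■
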